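# Quasi-random numbers for large copula portfolios: the cost of sampling one component at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much variance reduction quasi-random numbers retain when a copula model has many components, and how the answer depends on the sampling algorithm. For loss probabilities of a large homogeneous portfolio with an Archimedean copula, the Marshall–Olkin algorithm with $n$ scrambled Halton or Sobol' points reduces the Monte Carlo variance by a factor of order at least $n/\log n$. We show that with the conditional distribution method the factor is at most $\exp(O(\sqrt{\log n}))$, for every frailty distribution. For Halton points, this form of the bound is attained by the Frank, Joe and Ali–Mikhail–Haq families, and the factor is $(\log n)^{(1+\alpha)/2+o(1)}$ if the frailty has local dimension $\alpha$ at its critical value. For Clayton and Gumbel copulas it is thus $(\log n)^{1+o(1)}$ as soon as there are $\log^2 n$ components. A threshold-averaged bound of order $\log^2 n$ holds for every algorithm that generates the components one after another, and extends to exchangeable Gauss and $t$ copulas.

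## 1 Introduction

A recurring task in finance and insurance is to estimate $\mathbb P(L_d>x)$ for the average loss
$$L_d=\frac1d\sum_{j=1}^d\ell(U_j)$$
of a homogeneous portfolio. Here $(U_1,\dots,U_d)$ follows a copula $C$, and $\ell:(0,1)\to\mathbb R$ is nondecreasing, nonconstant and square integrable, such as a marginal quantile function or a default indicator. A sampling algorithm writes the $U_j$ as functions of independent uniforms $v_1,v_2,\dots$, which makes $f_d=\mathbf 1\{L_d>x\}$ a function on a unit cube. Randomized quasi-Monte Carlo averages $f_d$ over $n$ scrambled low-discrepancy points. We measure the resulting estimator $\hat\mu_n(f_d)$ against Monte Carlo by its *variance reduction factor*
$$\mathrm{VRF}(n,d)=\frac{\operatorname{Var}(f_d)}{n\operatorname{Var}(\hat\mu_n(f_d))}.$$

Cambou et al. (2017) study two algorithms in this setting. The conditional distribution method (CDM) applies to every copula and uses $d$ inputs. The Marshall–Olkin algorithm (MO) for Archimedean copulas uses $d+1$ inputs, the first of which generates a common *frailty* $V$. Their experiments with $d\le20$ show no clear winner. They suggest that the importance of the first input may help MO, and they leave the comparison open.

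For fixed $d$, indicators of sufficiently regular sets have a VRF of at least $n^{1/(2d-1)-o(1)}$ under scrambled nets; see He and Wang (2015), and Liu (2024) for later developments. This guarantee fades as $d$ grows. A large portfolio, however, also becomes simpler, because $L_d$ converges to a function of the single variable $V$. So we ask: *does the CDM benefit from the fact that a large portfolio is nearly one-dimensional?*

It benefits very little, and the amount depends on the law of $V$ near the critical value $w$ at which the limiting loss equals $x$. For scrambled Halton points and sufficiently large $d$, our results are as follows.

| Algorithm | Law of $V$ near $w$ | Examples | VRF |
|---|---|---|---|
| MO | arbitrary | all | at least $cn/\log n$ |
| CDM | arbitrary | all | at most $\exp(K\sqrt{\log n})$ |
| CDM | no mass | Frank, Joe, Ali–Mikhail–Haq | $\exp(\Theta(\sqrt{\log n}))$ |
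| CDM | mass $\asymp h^\alpha$ within distance $h$, on each side | Clayton, Gumbel ($\alpha=1$) | $(\log n)^{(1+\alpha)/2+o(1)}$ |

The first two rows also hold for Sobol' points. The first row is elementary, and our contribution lies in the other three. The mechanism is statistical: the CDM never draws $V$, but learns it from the components already generated. A version of the argument therefore applies to every sequential algorithm, and beyond the Archimedean class.

It has long been observed that the representation of a Gaussian vector matters for quasi-Monte Carlo; see, e.g., Caflisch et al. (1997) and Acworth et al. (1998). The closest theoretical work we know is Hoyt and Owen (2020), who bound the mean dimension of the indicator of a Gaussian half-space from both sides. Mean dimension alone does not determine the variance at a given $n$, and the sets produced by the CDM are in general not half-spaces. We also build on the analysis of scrambled Halton points by Owen and Pan (2024). We are not aware of an earlier variance lower bound separating the CDM from MO.

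Section 2 collects what we need about scrambled points, and Section 3 describes both algorithms for large portfolios. The main results are in Section 4, followed by a discussion in Section 5. Proofs are in the appendix. Throughout, $c$ and $K$ are positive constants that may change from line to line. They may depend on the copula family, $\ell$ and $x$, but not on $n$ or $d$.

## 2 Scrambled quasi-random numbers

### 2.1 Halton and Sobol' sequences

We use the first $n$ points of a Halton or Sobol' sequence. Coordinate $j$ receives an independent nested uniform scramble in base $b_j$, where $b_j$ is the $j$th prime for Halton points and $b_j=2$ for Sobol' points. The random linear scramble with digital shift of Matoušek (1998) gives the same variances.

Put $\bar b_j=b_j$ for Halton points. For Sobol' points put $\bar b_j=2^{e_j}$, where $e_1=1$ and $e_2\le e_3\le\cdots$ are the degrees of the primitive polynomials over $\mathbb F_2$. In both cases $\bar b_j=j^{1+o(1)}$, and the following holds.

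**(S)** If $\prod_j\bar b_j^{r_j}\ge n$ for integers $r_j\ge0$, then no two of the $n$ points share a cell of the grid with mesh $\bar b_j^{-r_j}$ in coordinate $j$.

For Halton points this is the Chinese remainder theorem. For Sobol' points it follows from the $(0,\boldsymbol e,s)$-sequence property; see Tezuka (2013) or Suzuki (2025).

### 2.2 Variance expressions

Let $\|\cdot\|$ be the $L^2$ norm for functions of $(v_1,v_2,\dots)$. Let $E_{j,k}$ average over all base $b_j$ digits of $v_j$ after the $k$th, with $E_{j,-1}=0$. For a finitely supported sequence $\boldsymbol k$ of nonnegative integers, set
$$\sigma_{\boldsymbol k}^2(f)=\Bigl\|\prod_j(E_{j,k_j}-E_{j,k_j-1})f\Bigr\|^2 .$$
These numbers sum to $\operatorname{Var}(f)$ over $\boldsymbol k\ne\boldsymbol 0$. For $f$ depending on finitely many inputs, Owen (1997) and Owen and Pan (2024, Section 2.3) give
$$\mathcal V_n(f):=n\operatorname{Var}(\hat\mu_n(f))=\sum_{\boldsymbol k\ne\boldsymbol0}\Gamma_{\boldsymbol k}\,\sigma^2_{\boldsymbol k}(f),\tag{1}$$
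with the *gain coefficients*
$$\Gamma_{\boldsymbol k}=\frac1n\sum_{i,i'=0}^{n-1}\ \prod_{j:k_j>0}\frac{b_j\chi_{j,k_j}(i,i')-\chi_{j,k_j-1}(i,i')}{b_j-1}\in[0,n].\tag{2}$$
Here $\chi_{j,k}(i,i')$ indicates that points $i$ and $i'$ share the first $k$ digits of coordinate $j$. The next lemma is close to results of Owen and Pan (2024), stated in a form that is uniform in the dimension. We write $\varphi$ for Euler's function.

**Lemma 1 (Gain coefficients).** *Let $n\ge16$ and $\boldsymbol k\ne\boldsymbol0$.*

1) *For Halton points, put $N=N(\boldsymbol k)=\prod_jb_j^{k_j}$. Then*
$$\Gamma_{\boldsymbol k}\le\min\{N/\varphi(N),\,K\log\log n\}\cdot\min\{1,N/n\},$$
*and $\Gamma_{\boldsymbol k}\ge1/2$ if $N\ge8n^4$.*

2) *For both sequences, suppose that $\prod_j\bar b_j^{r_j}\ge n$ and that $b_j^{k_j-1}\ge\bar b_j^{r_j}$ whenever $r_j>0$. Then $\Gamma_{\boldsymbol k}=1$.*

### 2.3 High-order interactions of indicator functions

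By Lemma 1, variance that involves many inputs at once is hardly reduced. To measure it, fix a finite block $B$ of indices and $\sigma$-fields $\mathcal G_j\subseteq\sigma(v_j)$ for $j\in B$. Let $P_j$ average over $v_j$ conditionally on $\mathcal G_j$. For $u\subseteq B$ and an integer $L\ge1$, put
$$f_u=\prod_{j\in u}(I-P_j)\prod_{j\in B\setminus u}P_jf,\qquad W_L(f)=\sum_{|u|>L}\|f_u\|^2 .$$
Trivial $\mathcal G_j$ give the ANOVA decomposition in the block. Enlarging the $\mathcal G_j$ can only decrease $W_L$, since the old and new projections commute and each $I-P_j$ decreases.

Write $g^{(j)}$ for $g$ after $v_j$ has been redrawn conditionally on $\mathcal G_j$.

**Lemma 2 (Level sets).** *For $g\in L^2$, let*
$$a_1=\sum_{j\in B}\mathbb E|g-g^{(j)}|,\qquad a_2^2=\sum_{j\in B}\mathbb E(g-g^{(j)})^2,\qquad a_3=\|g-g_\emptyset\|.$$
*Then*
$$\frac1{|B|}\Bigl(\frac{a_1}2-\min\{\sqrt L\,a_2,\,La_3\}\Bigr)\le\int_{\mathbb R}W_L(\mathbf 1\{g>s\})\,ds\le\frac{a_2}{\sqrt L}.$$

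The proof combines the identity between mean dimension and total effects (Liu and Owen 2006) with the noise operator of Boolean analysis (O'Donnell 2014). The upper bound is a simple threshold-averaged relative of the theorem of Peres (2004) on half-spaces.

## 3 Copula samples for large portfolios

### 3.1 Theoretical background

Let $V\sim F$ be a positive random variable and $\psi(t)=\mathbb E[e^{-tV}]$. Let $E_1,E_2,\dots$ be standard exponential variables, independent of each other and of $V$. By Marshall and Olkin (1988), the first $d$ terms of
$$U_j=\psi(E_j/V),\qquad j\ge1,\tag{3}$$
follow the Archimedean copula with generator $\psi$. Every completely monotone generator arises in this way. We have $L_d\to y(V)$ almost surely, where $y(z)=\mathbb E[\ell(\psi(E_1/z))]$; see Frey and McNeil (2003) for such large-portfolio limits.

Fix a *critical value* $w$ with
$$\mathbb P(V<w)>0,\qquad\mathbb P(V>w)>0,\qquad\mathbb P(V=w)=0,$$
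and take the threshold $x=y(w)$. The conditional second moment of $\ell(U_1)$ given $V=z$ is finite for some $z<w$. Hence it and $y$ are smooth near $w$. Moreover, $y$ is nondecreasing, and $y'(w)=-\operatorname{Cov}(\ell(\psi(T)),T)>0$ for $T=E_1/w$.

Put $f=\mathbf 1\{V>w\}$. Chebyshev's inequality, conditionally on $V$, gives
$$\varepsilon_d:=\|f_d-f\|^2\le\frac Kd+\mathbb E\min\Bigl\{1,\frac K{d(V-w)^2}\Bigr\}\longrightarrow0.\tag{4}$$
Our two-sided results concern two kinds of behaviour near $w$.

**(G)** $\mathbb P(|V-w|<h)=0$ for some $h>0$.

**(D$_\alpha$)** Both $\mathbb P(w<V\le w+h)$ and $\mathbb P(w-h\le V<w)$ lie between $ch^\alpha$ and $Kh^\alpha$ for all small $h>0$. Here $\alpha>0$.

Under (G), (4) gives $\varepsilon_d\le K/d$. Under (D$_\alpha$), it gives $\varepsilon_d\le Kd^{-\gamma/2}$, where $\gamma=\min\{\alpha,1\}$.

### 3.2 The Marshall–Olkin algorithm

MO uses (3) with $V=F^-(v_1)$ and $E_j=-\log v_{j+1}$. The limit $f$ is then the indicator of an interval in the first input.

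**Proposition 1 (Variance reduction for MO).** *For large $n$ and $d$, Halton points give*
$$\mathrm{VRF}^{\mathrm{MO}}(n,d)\ge c\min\Bigl\{\frac n{\log n},\frac1{\varepsilon_d\log\log n}\Bigr\}.$$
*For both sequences, $\liminf_{d\to\infty}\mathrm{VRF}^{\mathrm{MO}}(n,d)\ge cn/\log n$.*

### 3.3 The conditional distribution method

The CDM solves $C(U_j\mid U_1,\dots,U_{j-1})=v_j$ for $j=1,2,\dots$. Let $S_j=\sum_{i\le j}\psi^{-1}(U_i)$, with $S_0=0$. For an Archimedean copula the equation reads $\psi^{(j-1)}(S_j)/\psi^{(j-1)}(S_{j-1})=v_j$; see Cambou et al. (2017, Section 3.1). With
$$A_j(s)=\mathbb E[V^je^{-sV}],\qquad m_j=A_{j+1}/A_j,\qquad Z_j=-\log v_j,$$
it becomes
$$\int_{S_{j-1}}^{S_j}m_{j-1}(s)\,ds=Z_j.\tag{5}$$

By (3), $(S_j)$ has the law of $(G_j/V)$, where $G_j=E_1+\dots+E_j$. The frailty is thus recovered from the inputs as $V=\lim_j j/S_j$. We take $f=\mathbf 1\{\limsup_j j/S_j>w\}$, which is defined for all inputs.

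Given the first $j$ components, with $S_j=s$, the law of $V$ is
$$\mathbb P_{j,s}(dz)=z^je^{-sz}F(dz)/A_j(s).$$
So $m_j(s)$ is a posterior mean, and (5) is a Bayesian updating scheme.

### 3.4 Examples

**Clayton and Gumbel copulas.** The frailties are gamma and positive stable. Both have continuous positive densities on $(0,\infty)$, so (D$_1$) holds at every $w$. For the Clayton generator $(1+t)^{-1/\theta}$, recursion (5) can be solved, and
$$V=\lim_{d\to\infty}d\prod_{j=1}^dv_j^{1/(j-1+1/\theta)}.$$
The variable that MO takes from one input is spread by the CDM over all of them.

**Frank, Joe and Ali–Mikhail–Haq copulas.** Under positive dependence, the frailty is supported on the positive integers and charges each of them. Thus (G) holds at every noninteger $w>1$.

**Other frailties.** A density comparable to $|z-w|^{\alpha-1}$ near $w$ gives (D$_\alpha$) for any $\alpha>0$. The condition does not require a density.

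## 4 Analyzing the performance of sequential sampling

### 4.1 Archimedean copulas

Our first result rules out a polynomial gain for every frailty.

**Theorem 1 (A limit for all frailties).** *There are $c,K>0$ such that the following holds for all large $n$.*

1) *For Halton and for Sobol' points,*
$$\mathrm{VRF}^{\mathrm{CDM}}(n,d)\le\exp(K\sqrt{\log n})$$
*whenever $\varepsilon_d\le\exp(-K\sqrt{\log n})$, and hence for all sufficiently large $d$.*

2) *Under (G), for Halton points and all $d\ge\exp(2K\sqrt{\log n})$,*
$$\exp(c\sqrt{\log n})\le\mathrm{VRF}^{\mathrm{CDM}}(n,d)\le\exp(K\sqrt{\log n}).$$

Frailty mass near $w$ lowers the gain much further.

**Theorem 2 (The logarithmic exponent).** *Assume (D$_\alpha$) and let $n$ be large.*

1) *For Halton points, uniformly in $d\ge(\log n)^{(1+\alpha)/\gamma}$,*
$$(\log n)^{(1+\alpha)/2-o(1)}\le\mathrm{VRF}^{\mathrm{CDM}}(n,d)\le K\Bigl(\frac{\log n}{\log\log n}\Bigr)^{(1+\alpha)/2}.$$

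2) *For Sobol' points with any direction numbers, uniformly in $d\ge(\log n)^{(4+\alpha)/\gamma}$,*
$$\mathrm{VRF}^{\mathrm{CDM}}(n,d)\le(\log n)^{(3+\alpha)/2+o(1)}.$$

**Remark 1.** Consider a Clayton or Gumbel copula with Halton points. For large $n$ and $\log^2n\le d\le n$, Proposition 1 and Theorem 2 show that the CDM variance is at least $c\sqrt d/\log n$ times the MO variance. So MO is the better algorithm once $d$ exceeds a constant multiple of $\log^2n$.

The limitation persists for continuous payoffs.

**Corollary 1 (Basket calls).** *Assume (D$_1$) and use the CDM with Halton points. Fix a neighbourhood of $x$. For large $n$ and every $d\ge\log^2n$, it contains a strike $x'$ for which the VRF of $(L_d-x')^+$ is at most $K(\log n/\log\log n)^3$.*

### 4.2 Other copulas and other algorithms

One might hope to repair the CDM by replacing inversion with another way of drawing from the conditional distributions. Call an algorithm *sequential* if
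$$U_j=\phi_j(U_1,\dots,U_{j-1},v_j)$$
for measurable maps $\phi_j$. We assume neither monotonicity nor smoothness.

Let $U_1,U_2,\dots$ now be any exchangeable sequence with uniform margins. It is i.i.d. given a latent variable, and $L_d\to Y$, the conditional mean of $\ell(U_1)$ given that variable. Let
$$R_j=\mathbb E[\operatorname{Var}(Y\mid U_1,\dots,U_j)]$$
be the smallest mean squared error with which $Y$ can be estimated from $j$ components.

**Theorem 3 (Sequential algorithms).** *Assume $R_j\ge c/j$ for all large $j$. For every sequential algorithm with Halton points, all large $n$ and all $d\ge\log^2n$,*
$$\int_{\mathbb R}\operatorname{Var}\bigl(\hat\mu_n(\mathbf 1\{L_d>x\})\bigr)\,dx\ge\frac cn\Bigl(\frac{\log\log n}{\log n}\Bigr)^2.$$
*The constants do not depend on the algorithm. For Monte Carlo, the same integral is at most $K/n$.*

The left-hand side is the mean integrated squared error of the estimated loss distribution function.

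**Proposition 2 (Models covered).** *The assumption of Theorem 3 holds for exchangeable Gauss and $t$ copulas with correlation parameter $\rho\in(0,1)$. It also holds for Archimedean copulas whose frailty has a continuous positive density on some interval.*

### 4.3 Scope of the results

The bounds are asymptotic and their constants are not tracked, so they do not locate the crossover for a particular simulation. They rely on (1), and therefore do not cover a digital shift without scrambling, which is the randomization in the experiments of Cambou et al. (2017). For Sobol' points we bound the gain of the CDM only from above.

## 5 Conclusion and discussion

For large portfolios, the extra input of MO is well spent: drawing the frailty first yields an almost linear variance reduction factor. The CDM determines the frailty gradually, and its factor grows more slowly than any power of $n$. For Halton points we found its order, up to the stated precision, for the five classical Archimedean families. Under (D$_\alpha$) its logarithmic exponent is $(1+\alpha)/2$, so every exponent above $1/2$ occurs. Theorem 3 shows that, for the models it covers, no other sequential algorithm escapes a logarithmic bound.

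We do not know the exact exponent for Sobol' points, or the constant multiplying $\sqrt{\log n}$ under (G). It is also open whether point sets designed for the Clayton CDM can achieve a polynomial gain uniformly in $d$.

## Appendix: Proofs

### A.1 Lemmas 1 and 2, and Proposition 1

*Proof of Lemma 1.* For Halton points, $\chi_{j,k}(i,i')=1$ exactly when $b_j^k$ divides $i-i'$. The product in (2) is therefore $c_N(i-i')/\varphi(N)$, where
$$c_N(t)=\sum_{a\bmod N,\ (a,N)=1}e^{2\pi\mathrm i at/N}$$
is Ramanujan's sum. Let $r=n\bmod N$. Complete periods cancel, so Parseval's identity gives
$$n\varphi(N)\Gamma_{\boldsymbol k}=\sum_{(a,N)=1}\Bigl|\sum_{i<r}e^{2\pi\mathrm i ai/N}\Bigr|^2\le Nr\le N\min\{n,N\}.$$
For $0<|t|<n$ we have $|c_N(t)|\le\gcd(N,t)<n$, so $|\Gamma_{\boldsymbol k}-1|\le n^2/\varphi(N)$. If $N\ge8n^4$, then $\varphi(N)\ge\sqrt{N/2}\ge2n^2$ and $\Gamma_{\boldsymbol k}\in[1/2,3/2]$. If $N<8n^4$, the classical bound $N/\varphi(N)=O(\log\log(3N))$ gives $N/\varphi(N)\le K\log\log n$. This proves 1).

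In 2), property (S) makes every term of (2) with $i\ne i'$ vanish. ∎

*Proof of Lemma 2.* Put $\omega_u=\int\|(\mathbf 1\{g>s\})_u\|^2ds$. For any $h\in L^2$,
$$\sum_u|u|\,\|h_u\|^2=\frac12\sum_{j\in B}\mathbb E(h-h^{(j)})^2.$$
Also, $\int(\mathbf 1\{a>s\}-\mathbf 1\{b>s\})^2ds=|a-b|$. Together these give $\sum_u|u|\omega_u=a_1/2$.

Let a prime denote that each input in $B$ is redrawn, given $\mathcal G_j$, independently with probability $1/L$. Then
$$\mathbb E(h-h')^2=2\sum_u\bigl(1-(1-1/L)^{|u|}\bigr)\|h_u\|^2 .$$
The factor in parentheses lies between $\min\{|u|,L\}/(2L)$ and $|u|/L$. Apply the lower estimate to the indicators and the upper estimate to $g$:
$$\sum_u\min\{|u|,L\}\,\omega_u\le L\,\mathbb E|g-g'|\le\sqrt L\,a_2.$$
This proves the upper bound of the lemma.

Redrawing the whole block shows in the same way that $\sum_{u\ne\emptyset}\omega_u\le a_3$. Hence $\sum_{|u|\le L}|u|\omega_u\le\min\{\sqrt La_2,La_3\}$. Subtracting this from $a_1/2$ and using $|u|\le|B|$ gives the lower bound. ∎

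*Proof of Proposition 1.* Here $f=\mathbf 1\{v_1>F(w)\}$, and both sequences have the same first coordinate. For $\boldsymbol k=(k,0,0,\dots)$ we have $\sigma^2_{\boldsymbol k}(f)\le2^{1-k}$ and $\Gamma_{\boldsymbol k}\le2\min\{1,2^k/n\}$. Thus $\mathcal V_n(f)\le K(\log n)/n$, and
$$\mathcal V_n(f_d)\le K(\log n)/n+2\varepsilon_d\sup_{\boldsymbol k\neq\boldsymbol 0}\Gamma_{\boldsymbol k}.$$
The supremum is at most $K\log\log n$ for Halton points and at most $n$ in general. Finally, $\operatorname{Var}(f_d)\to\operatorname{Var}(f)>0$. ∎

### A.2 Preliminaries on the CDM

Let $\|h\|_*^2$ be the sum of $\sigma_{\boldsymbol k}^2(h)$ over all $\boldsymbol k\ne\boldsymbol0$ with $\Gamma_{\boldsymbol k}\ge1/2$. Then $\|\cdot\|_*$ is a seminorm bounded by $\|\cdot\|$, so
$$\mathcal V_n(f_d)\ge\tfrac12\bigl(\|f\|_*-\sqrt{\varepsilon_d}\bigr)_+^2.\tag{6}$$
For Halton points, Lemma 1 also gives
$$\mathcal V_n(f_d)\le K\log\log n\,\Bigl(n^{-1/2}+\varepsilon_d+\sum_{N(\boldsymbol k)>\sqrt n}\sigma_{\boldsymbol k}^2(f)\Bigr).\tag{7}$$
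It therefore suffices to study the limit $f$.

The identities
$$m_j'(s)=-\operatorname{Var}_{j,s}(V),\qquad\frac{m_{j+1}(s)}{m_j(s)}=1+\frac{\operatorname{Var}_{j,s}(V)}{m_j(s)^2}\tag{8}$$
show that $m_j(s)$ decreases in $s$ and increases in $j$. Differentiating (5) gives
$$\frac{\partial S_j}{\partial Z_j}=\frac1{m_{j-1}(S_j)},\qquad\frac{\partial S_j}{\partial S_{j-1}}=\frac{m_{j-1}(S_{j-1})}{m_{j-1}(S_j)}\ge1.\tag{9}$$
Hence $f$ is monotone in each input. For fixed $v_{j+1},v_{j+2},\dots$, it is a nonincreasing function of $S_j$. So there is $\tau_j\in[0,\infty]$, depending only on these later inputs, such that
$$f=\mathbf 1\{S_j<\tau_j\}\quad\text{unless }S_j=\tau_j .$$
The exception has probability zero, because $S_j$ is independent of $\tau_j$ and has the positive density $p_j(s)=s^{j-1}A_j(s)/(j-1)!$.

Conditioning on the first $j$ inputs gives $\mathbb P(\tau_j>s)=\mathbb P_{j,s}(V>w)$. By differentiation, the law of $\tau_j$ on $(0,\infty)$ has density
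$$r_j(s)=\operatorname{Cov}_{j,s}(V,\mathbf 1\{V>w\})=\mathbb E\bigl[(V'-V'')\mathbf 1\{V''\le w<V'\}\bigr],\tag{10}$$
where $V',V''$ are independent with law $\mathbb P_{j,s}$.

We will also need a truncation bound. Given $J$ and $\kappa_1,\dots,\kappa_J$, let $\mathcal K$ consist of all $\boldsymbol k$ with $k_j\le\kappa_j$ for $j\le J$ and $k_j=0$ for $j>J$. Then
$$\sum_{\boldsymbol k\notin\mathcal K}\sigma_{\boldsymbol k}^2(f)\le\mathbb P\bigl(|\log(V/w)|\le|\log(G_J/J)|\bigr)+\sum_{j\le J}b_j^{-\kappa_j},\tag{11}$$
with $G_J$ independent of $V$. Indeed, the first term bounds the squared distance from $f$ to $\mathbf 1\{J/S_J>w\}$, a function of the first $J$ inputs. For the second, a monotone indicator in $v_j$ is nonconstant on at most one grid interval, so $\|f-E_{j,\kappa_j}f\|^2\le b_j^{-\kappa_j}$.

**Lemma 3 (The backward threshold).** *Let $B=\{J+1,\dots,J'\}$ with $J\ge1$, let $\mathcal I\subset(0,\infty)$ be a compact interval, and fix the inputs after $J'$. Let $g=g(Z_{J+1},\dots,Z_{J'})$ be the supremum of all $s\in\mathcal I$ for which (5), started at $S_J=s$, gives $S_{J'}<\tau_{J'}$. If there is no such $s$, put $g=\min\mathcal I$.*

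*Then $f=\mathbf 1\{g>S_J\}$ almost surely on $\{S_J\in\mathcal I\}$, and $g$ is Lipschitz in each $Z_j$ with constant $\max_{\mathcal I}1/m_J$. If $g$ is interior to $\mathcal I$, let $s_J=g,\ s_{J+1},\dots,s_{J'}=\tau_{J'}$ be the corresponding path. Then*
$$-\frac{\partial g}{\partial Z_j}=\frac1{m_J(s_J)}\prod_{i=J+1}^{j-1}\frac{m_{i-1}(s_i)}{m_i(s_i)}.\tag{12}$$

*Proof.* The endpoint $S_{J'}$ is jointly continuous and strictly increasing in $S_J$. This gives the representation of $f$ and the continuity of $g$. Solving (5) backwards, we have
$$\frac{\partial s_{j-1}}{\partial Z_j}=-\frac1{m_{j-1}(s_{j-1})},\qquad\frac{\partial s_{i-1}}{\partial s_i}=\frac{m_{i-1}(s_i)}{m_{i-1}(s_{i-1})}.$$
The chain rule gives (12). By (8), each factor in the product is at most 1, which proves the Lipschitz bound. ∎

**Lemma 4 (Posterior estimates).**

1) *For any frailty and $0<\epsilon<1$, there is $K$ such that $K^{-1}\le m_j(s)\le K$ and $r_j(s)\ge K^{-j}$ whenever $j\ge1$ and $\epsilon\le s/j\le1/\epsilon$.*

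2) *Assume (D$_\alpha$) and let $j$ be large. If $1\le\lambda\le\log j$ and $|s-j/w|\le\lambda\sqrt j$, then $p_j(s)\le K\lambda^\alpha j^{-(1+\alpha)/2}$. If $|s-j/w|\le4\sqrt j$, then*
$$p_j(s)\ge cj^{-(1+\alpha)/2},\qquad\mathbb E_{j,s}(V-w)^2\le K/j,\qquad r_j(s)\ge c/\sqrt j.$$

*Proof.* 1) We have $A_j(s)\le\sup_zz^je^{-sz}\le K^j$, and similarly $A_{2j}(s)\le K^j$. Any fixed compact subset of $(0,\infty)$ with positive $F$-mass contributes at least $K^{-j}$ to $A_j(s)$. Since $m_j$ increases in $j$,
$$(A_j/A_0)^{1/j}\le m_j\le(A_{2j}/A_j)^{1/j}.$$
As $A_0\le1$, this bounds $m_j$ from both sides. Choosing one such compact set strictly on each side of $w$ in (10) gives the bound on $r_j$.

2) Put $H(t)=t-1-\log t$ and $z_0=j/s$. Then $|z_0-w|\le K\lambda/\sqrt j$. The measure $\mathbb P_{j,s}$ is proportional to $e^{-jH(z/z_0)}F(dz)$, and Stirling's formula gives
$$p_j(s)\asymp j^{-1/2}\int e^{-jH(z/z_0)}F(dz).$$
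We have $H(t)\ge c\min\{(t-1)^2,|t-1|\}$, and $\mathbb P(|V-w|\le h)\le Kh^\alpha$ for all $h>0$. On the shell $|z-w|\asymp2^i\lambda/\sqrt j$, $i\ge0$, the exponential is at most $Ke^{-c2^i}$. Summing over these shells and the central interval gives
$$\int|z-w|^pe^{-jH(z/z_0)}F(dz)\le K(\lambda/\sqrt j)^{\alpha+p},\qquad p\in\{0,2\}.$$
The case $p=0$ is the upper bound on $p_j$.

For $\lambda=4$, the exponential is at least $c$ on $|z-w|\le1/\sqrt j$. For a small fixed $\eta>0$, both
$$[w-1/\sqrt j,\,w)\quad\text{and}\quad(w+\eta/\sqrt j,\,w+1/\sqrt j]$$
have $F$-mass at least $cj^{-\alpha/2}$. The normalizing integral thus has order $j^{-\alpha/2}$, which gives the lower bound on $p_j$ and the second moment bound. Both intervals have posterior probability at least $c$, so (10) gives the bound on $r_j$. ∎

### A.3 Proof of Theorem 1

*Part 1).* Let $J=\lceil\sqrt{\log n}\rceil$ and $B=\{J+1,\dots,2J\}$. For $j\in B$, choose a power $q_j$ of $\bar b_j$ in $[e^J,e^{2J}]$, which is possible for large $n$. Let $\mathcal G_j=\sigma(\lfloor q_jv_j\rfloor)$. Since $\prod_{j\in B}q_j\ge n$, Lemma 1 gives $\|f\|_*\ge\|f_B\|$.

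Draw conditionally independent copies $v_j'$ given $\mathcal G_j$, and put $Z_j'=-\log v_j'$. Let $\Delta$ be the alternating sum of $f$ over the $2^J$ choices between $v_j$ and $v_j'$, $j\in B$. Applying $\mathbb E(h-h^{(j)})^2=2\|(I-P_j)h\|^2$ in each coordinate gives
$$\|f_B\|^2=2^{-J}\,\mathbb E[\Delta^2].$$

Put $\eta=e^{-3J}$. Since $|Z_j-Z_j'|\ge|v_j-v_j'|$, we have $\mathbb P(|Z_j-Z_j'|<\eta)\le2e^{-J}$. For a small fixed $\epsilon$, the event
$$\epsilon J\le S_J\le S_{2J}\le J/\epsilon,\qquad\min_{j\in B}|Z_j-Z_j'|\ge\eta$$
therefore has probability at least $1/2$.

On this event, let $\underline s\in[\epsilon J,J/\epsilon]$ be the value of $S_{2J}$ when the smaller of $Z_j,Z_j'$ is chosen for every $j$. Along any path started at $S_J$, we have $m_{j-1}(S_j)\le m_{2J}(\epsilon J)\le K$ for $j\in B$. By (9), every other choice gives $S_{2J}\ge\underline s+\eta/K$.

If $\tau_{2J}\in(\underline s,\underline s+\eta/K)$, then exactly one of the $2^J$ values of $f$ equals 1, so $|\Delta|=1$. The variable $\tau_{2J}$ is independent of the first $2J$ inputs and their copies. By Lemma 4, it falls in this interval with probability at least $e^{-KJ}$. Hence $\|f\|_*^2\ge e^{-KJ}$, and (6) proves the claim.

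*Part 2).* The upper bound on the VRF follows from 1) and $\varepsilon_d\le K/d$.

For the lower bound, let $J=\lfloor\frac12\sqrt{\log n}\rfloor$ and choose $\kappa_j$ with $e^J\le b_j^{\kappa_j}\le e^{2J}$ for $j\le J$. Every $\boldsymbol k\in\mathcal K$ has $N(\boldsymbol k)\le e^{2J^2}\le\sqrt n$. Under (G), Chernoff's bound for $G_J$ shows that the right-hand side of (11) is at most $2e^{-cJ}+Je^{-J}$. Now apply (7). ∎

### A.4 Proof of Theorem 2

Write $a=(1+\alpha)/2$ and $\Lambda=\log n$.

**Step 1: a lower bound on one block.** Let $J$ be large and let $\delta>0$ be a small constant. Put $M=\lfloor\delta J\rfloor$, $J'=J+M$ and $B=\{J+1,\dots,J'\}$. Let $q\ge2$ be a power of 2. Let $\mathcal G_j$ reveal $v_j$ completely if $v_j<1/2$, and reveal only $\lfloor qv_j\rfloor$ otherwise. We show that, for a small constant $c_0>0$ and $L=\lfloor c_0J\rfloor$,
$$W_L(f)\ge c\,q^{-1}J^{-a},\tag{13}$$
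with constants independent of $q$ and $J$.

By Lemma 4, the event $|\tau_{J'}-J'/w|\le\sqrt J$ has probability at least $c$. Fix inputs after $J'$ for which it occurs. Take $g$ from Lemma 3, with $\mathcal I=[J/w-3\sqrt J,\,J/w+3\sqrt J]$. Suppose that
$$\max_{J\le j<J'}\Bigl|\sum_{i=j+1}^{J'}(Z_i-1)\Bigr|\le w\sqrt J.\tag{14}$$

We claim that the backward path from $s_{J'}=\tau_{J'}$ exists and satisfies $|s_j-j/w|<3\sqrt J$ for all $J\le j\le J'$. Assume this for the indices above $j$, and let $j/w-3\sqrt J\le s\le s_{j+1}$. By Lemma 4, the posterior means equal $w+O(J^{-1/2})$ on all intervals of integration so far. Therefore
$$\int_s^{s_{j+1}}m_j(t)\,dt+\sum_{i=j+2}^{J'}Z_i=w(\tau_{J'}-s)+O(\delta\sqrt J+1),$$
where the implied constant does not depend on $\delta$. For small $\delta$, (14) shows that this exceeds $\sum_{i=j+1}^{J'}Z_i$ at $s=j/w-3\sqrt J$. At $s=s_{j+1}$ it is smaller than that sum. So $s_j$ exists between these points. At $s=s_j$, the same identity gives
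$$|s_j-j/w|\le2\sqrt J+O(\delta\sqrt J+1)<3\sqrt J,$$
which proves the claim.

On this path the posterior variances in (8) are at most $K/J$. So, under (14), formula (12) gives
$$-\partial g/\partial Z_j\ge c(1+K/J)^{-M}\ge c.$$

Let $\Omega$ be the event that (14) holds with $w\sqrt J-1$ on the right. For small $\delta$, Kolmogorov's inequality gives $\mathbb P(\Omega)\ge3/4$. Redrawing one $v_j$ given $\mathcal G_j$ changes $Z_j$ by at most $2/q\le1$. On $\Omega$, condition (14) therefore holds along the whole change. If $v_j\ge1/2$, the expected size of the change, given the original inputs, is at least $1/(4q)$. Since $\mathbb P(\Omega\cap\{v_j\ge1/2\})\ge1/4$, we obtain $a_1\ge cM/q$ in Lemma 2.

The Lipschitz bound of Lemma 3 gives $a_2\le K\sqrt M/q$. For small $c_0$, Lemma 2 now yields
$$\int_{\mathcal I}W_L(\mathbf 1\{g>s\})\,ds\ge c/q.$$
Levels outside $\mathcal I$ contribute nothing, since $g\in\mathcal I$. Finally, $S_J$ is independent of all later inputs and has density at least $cJ^{-a}$ on $\mathcal I$. Averaging over the inputs outside $B$ proves (13).

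**Step 2: upper bounds on the VRF.** For Halton points, take $q=2$ and $J=\lceil K\Lambda/\log\Lambda\rceil$, with $K$ so large that $J^L\ge8n^4$. Replacing the $\mathcal G_j$ by trivial $\sigma$-fields can only increase $W_L(f)$. It then consists of terms $\sigma^2_{\boldsymbol k}(f)$ with more than $L$ nonzero entries in $B$. Since $b_j>J$ on $B$, these have $N(\boldsymbol k)\ge J^L$. Lemma 1 and (13) give
$$\|f\|_*^2\ge c\,(\log\Lambda/\Lambda)^a.\tag{15}$$
For the stated range of $d$ we have $\varepsilon_d\le K\Lambda^{-a}$. So (6) proves the upper bound in 1).

For Sobol' points, take $J=\lceil K\Lambda\rceil$ with $L\ge\log_2n$, and $q=\bar b_{2J}=\Lambda^{1+o(1)}$. Replace $\mathcal G_j$ by the smaller $\sigma$-field $\sigma(\lfloor qv_j\rfloor)$. Every term of $W_L(f)$ then has $2^{k_j-1}\ge q\ge\bar b_j$ for more than $\log_2n$ indices $j$. Its gain coefficient is 1 by Lemma 1. Thus $\|f\|_*^2\ge\Lambda^{-a-1-o(1)}$. Since $\varepsilon_d\le K\Lambda^{-a-3/2}$ in the stated range, (6) proves 2).

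**Step 3: an upper bound on one block.** Now let $B=\{J+1,\dots,2J\}$, with trivial $\mathcal G_j$. We show that, for large $J$ and all $L\ge1$,
$$W_L(f)\le K(\log J)^\alpha J^{-\alpha/2}L^{-1/2}+e^{-c\log^2J}.\tag{16}$$

Let $\mathcal I=\{s:|s-J/w|\le\sqrt J\log J\}$. Suppose that $S_J\notin\mathcal I$ and $f\ne\mathbf 1\{J/S_J>w\}$. Then $w$ lies between $V$ and $J/S_J=VJ/G_J$, so $|\log(G_J/J)|\ge c(\log J)/\sqrt J$. This has probability at most $e^{-c\log^2J}$. The indicator $\mathbf 1\{J/S_J>w\}$ does not depend on the block, so this bounds the contribution of $\{S_J\notin\mathcal I\}$ to $W_L(f)$.

On $\{S_J\in\mathcal I\}$ use Lemma 3. Whatever the inputs after $2J$, its Lipschitz bound gives $a_2\le K\sqrt J$. By Lemma 2, this event contributes at most $K\sqrt{J/L}\,\max_{\mathcal I}p_J$. Lemma 4 now gives (16).

**Step 4: the lower bound on the VRF.** Apply (11) with $J=J_1=\lceil\Lambda^{2a/\alpha}\rceil$, and with $\kappa_j$ minimal such that $b_j^{\kappa_j}\ge J_1\Lambda^a$. By (D$_\alpha$), its right-hand side is at most
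$$K\,\mathbb E|\log(G_{J_1}/J_1)|^\alpha+\Lambda^{-a}\le K\Lambda^{-a}.$$

For $\boldsymbol k\in\mathcal K$, each nonzero entry contributes a factor of at most $\Lambda^K$ to $N(\boldsymbol k)$. So $N(\boldsymbol k)>\sqrt n$ requires at least $2J_0$ nonzero entries, where $J_0=\lfloor c\Lambda/\log\Lambda\rfloor$. At least $J_0$ of them have an index in $(J_0,J_1]$.

This range is covered by $O(\log\Lambda)$ blocks $\{J+1,\dots,2J\}$ with $J=2^iJ_0$. One of these blocks contains more than $L=\lfloor cJ_0/\log\Lambda\rfloor$ nonzero entries. Summing (16) over the blocks gives
$$\sum_{N(\boldsymbol k)>\sqrt n}\sigma^2_{\boldsymbol k}(f)\le\Lambda^{-a+o(1)}.$$
Together with (7) and $\varepsilon_d\le K\Lambda^{-a}$, this completes the proof. ∎

### A.5 Proof of Corollary 1

For $\eta>0$, let
$$h=\frac{(L_d-x)^+-(L_d-x-\eta)^+}{\eta}\in[0,1].$$
We have $h=f$ unless $|y(V)-x|\le2\eta$ or $|L_d-y(V)|\ge|y(V)-x|/2$. As in (4), this gives $\|h-f\|^2\le K(\eta+d^{-1/2})$.

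Choose $\eta=c_1\log\log n/\log n$ with $c_1$ small. By (15) with $a=1$, we get $\|h\|_*^2\ge c\eta$. By the triangle inequality, one of the two call payoffs has $\|\cdot\|_*^2\ge c\eta^3$, and hence $\mathcal V_n\ge c\eta^3$. Its variance is at most $\operatorname{Var}(\ell(U_1))$, which proves the claim. ∎

### A.6 Proofs of Theorem 3 and Proposition 2

*Proof of Theorem 3.* Put $X_j=\ell(U_j)$, $\sigma^2=\mathbb E[X_1^2]$ and $\mathcal F_j=\sigma(v_1,\dots,v_j)$. Let $J$ be large and $d\ge4J$. We apply Lemma 2 to $g=L_d$, with $B=\{J+1,\dots,2J\}$ and trivial $\mathcal G_j$.

Since $\|L_j-Y\|\le\sigma/\sqrt j$,
$$a_3\le\|g-\mathbb E[g\mid\mathcal F_J]\|\le\|L_d-L_J\|\le2\sigma/\sqrt J.$$
The martingale differences $D_j=\mathbb E[g\mid\mathcal F_j]-\mathbb E[g\mid\mathcal F_{j-1}]$ are orthogonal. The same estimate and the Cauchy–Schwarz inequality thus give $\sum_{j\in B}\|D_j\|\le2\sigma$.

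For a sequential algorithm, the law of $(U_j,\dots,U_d)$ given $\mathcal F_{j-1}$ is its law given $U_1,\dots,U_{j-1}$. For $i>j$, conditional independence given the latent variable yields $\mathbb E[\operatorname{Cov}(X_i,X_j\mid\mathcal F_{j-1})]=R_{j-1}$. This conditional covariance is nonnegative for $i=j$ and zero for $i<j$. Therefore
$$\sum_{j\in B}\mathbb E[D_jX_j]=\sum_{j\in B}\mathbb E[\operatorname{Cov}(L_d,X_j\mid\mathcal F_{j-1})]\ge\sum_{j\in B}\frac{d-j}dR_{j-1}\ge c.$$
For any $T>0$, the left-hand side is at most
$$T\sum_{j\in B}\mathbb E|D_j|+2\sigma\,\|X_1\mathbf 1\{|X_1|>T\}\|.$$
A large fixed $T$ gives $\sum_{j\in B}\mathbb E|D_j|\ge c$. Since $D_j=\mathbb E[g-g^{(j)}\mid\mathcal F_j]$, it follows that $a_1\ge c$.

Take $J=\lceil KL^2\rceil$ with $K$ large. Lemma 2 gives
$$\int W_L(\mathbf 1\{L_d>x\})\,dx\ge c/L^2.$$
For $L$ a sufficiently large multiple of $\log n/\log\log n$, every term involved has $N(\boldsymbol k)\ge J^L\ge8n^4$. Its gain coefficient is therefore at least $1/2$. Also, $4J\le\log^2n$ for large $n$. This proves the lower bound.

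For Monte Carlo the integral equals $\mathbb E|L_d-L_d'|/(2n)\le\sigma/n$, where $L_d'$ is an independent copy of $L_d$. ∎

*Proof of Proposition 2.* For the $t$ copula, write
$$U_j=t_\nu\bigl(\sqrt W(\sqrt\rho\,\xi_0+\sqrt{1-\rho}\,\xi_j)\bigr),$$
with independent standard normal $\xi_j$ and an independent mixing variable $W$. For the Gauss copula, take $W=1$ and replace $t_\nu$ by the normal distribution function. Then $Y=\tilde y(W,\xi_0)$, where $\tilde y$ is smooth and strictly increasing in its second argument.

Let $\mathcal H_j=\sigma(W,U_1,\dots,U_j)$. Given $\mathcal H_j$, the variable $\xi_0$ is normal with variance $\varsigma_j^2=(1+j\rho/(1-\rho))^{-1}$. Stein's identity and the Cauchy–Schwarz inequality give
$$\operatorname{Var}(Y\mid\mathcal H_j)\ge\varsigma_j^2\,\mathbb E[\partial_2\tilde y\mid\mathcal H_j]^2.$$
Conditioning additionally on $W$ can only lower the mean squared error. By Jensen's inequality, $R_j\ge\varsigma_j^2(\mathbb E[\partial_2\tilde y])^2\ge c/j$.

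In the Archimedean case, choose a nondegenerate compact interval in the interior of the given one. Condition (D$_1$) and the bound $y'\ge c$ hold uniformly near it. With probability at least $c$, the value $w=j/S_j$ lies in this interval. For this $w$, the proof of Lemma 4 provides two intervals near $w$, at distance at least $c/\sqrt j$ from each other, each with posterior probability at least $c$. The posterior variance of $y(V)$ is then at least $c/j$, and so is $R_j$. ∎
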